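# Are Intersections the Right Quotas?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotas on intersections of features improve the welfare guarantees of a citizens' assembly, but many such quotas are needed. We ask whether quotas on other, freely chosen groups could give the same guarantees more cheaply. For additive utilities and power mean welfare, we show that they essentially cannot. If the groups are fixed in advance, every system of $N$ quotas is matched, up to any desired additive error, by $O(N)$ quotas on intersections, with a constant that is independent of the features. When there are many features of equal size, the best guarantee is therefore a step function of $N$, whose steps are the guarantees of representing single features, pairs, triples, and so on. If the groups are tailored to the population, we characterize the best guarantee for *every* population, up to a polylogarithmic factor in $N$ and a constant factor in the error when the number of features is fixed. It is attained by giving quotas to the most populous intersections.

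## 1 Introduction

The organizers of a *citizens' assembly* control its composition through *quotas*: they name some groups and require that each group's share of the panel match its share of the population. Usually each group is defined by a single feature, such as age or region.

De Raaij, Procaccia, and Psomas [1] quantified what this achieves. They call a panel *$m$-representative* if it is proportional on all intersections of at most $m$ features, and they determine for $m=1,2$ how far its welfare can be from that of the population. For Nash welfare and utilities in $[1/5,1]$, the worst-case error is about $0.155$ for $m=1$ and $0.039$ for $m=2$.

This improvement requires quadratically many quotas, each of which makes a panel harder to find. But nothing forces a quota group to be an intersection. Organizers could also use:

- *Composite indices*, such as the deciles of a deprivation score.
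- *Clusters* of people who are similar across many features.
- *Computed groups*, optimized against the census and with no simple description.

This leads to our question:

> *Among all ways of choosing $N$ groups to represent proportionally, which gives the best welfare guarantee?*

**Our approach and results.** We treat the family of groups as the object to be optimized, and we allow a group to be any set of types. For each family, we measure the worst error of a panel that meets its quotas.

In Section 3, the groups are fixed before the population is known, as they are in $m$-representation. We first show that no system with fewer quotas than $m$-representation, even by one, has the same order of error as the range of utilities shrinks (Theorem 6). Our main result, Theorem 7, concerns a fixed range of utilities. For every $\gamma>0$, any $N$ quotas can be replaced by $O(N)$ quotas on intersections while increasing the error by at most $\gamma$, whatever the number and sizes of the features. It follows that the bounds of [1] are barriers for all quota systems. With $n\to\infty$ features of $d$ values each, no $o((nd)^2)$ quotas improve on the constant $0.155$ above, and no $o((nd)^3)$ quotas improve on $0.039$.

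In Section 4, the groups may depend on the full census. For every population, we bound the optimal error from above and below by the share of people outside the largest intersections (Theorem 10). For populations with independent, many-valued features, we also identify the optimal error up to an arbitrarily small additive term. It is again that of $m$-representation (Theorem 12).

**Related work.** Selection algorithms for citizens' assemblies take the groups as input [2, 3]. Kalayci et al. [4] study empirically which attributes people want represented, and Ebadian and Micha [5] translate a metric notion of proportionality into quotas. Other work bounds the size a randomly sampled panel needs in order to decide well [6, 7]. In survey methodology, Ben-Michael et al. [8] reduce bias by balancing interactions of features. We know of no earlier welfare lower bound that applies to arbitrary quota groups.

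Technically, the closest precursor of Section 3 is Sherstov's pattern matrix method [9], which turns lower bounds on approximate degree into lower bounds on approximate rank. For binary features, our embedding step is essentially his argument. What we add is a choice of intersections that is optimal for features of arbitrary, unequal sizes, with a constant that does not depend on them. The optimality of the Sherali–Adams hierarchy among linear programs [10] is a result in the same spirit.

That argument does not suffice for Section 4, because it modifies the population after seeing the groups. There we need lower bounds on low-rank approximation in $L_1$. Such bounds were studied by Malykhin [11], who also derives rigidity below $L_2$ from bounds on higher moments. We combine that idea with a reweighting lemma of Cohen et al. [12] and the sandwiching duality familiar from Bazzi [13].

## 2 Preliminaries

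There is a set $\mathcal F$ of $n$ features, and feature $f$ takes values in a set $V_f$ of size $d_f\ge2$. A *type* is an element of $Y=\prod_f V_f$. A *population* $P$ is a probability distribution on $Y$, and a *panel* $C$ is a distribution on the support of $P$. Any rational shares can be realized by a sufficiently large population. Since our constraints are rational and linear, allowing real shares does not change the worst-case errors.

**Alternatives and welfare.** Fix $\alpha\in(0,1)$ and a real $p<1$, and let $\delta=1-\alpha$. An *alternative* is an additive utility function $u(y)=\sum_f a(f,y_f)$ with values in $[\alpha,1]$. By moving constants between features, the benefits $a(f,v)$ can be made nonnegative. This is the model of [1], with $\alpha$ in place of $u_{\min}$, except that we impose the range on all types rather than only those present.

Let $\varphi(x)=(x^p-1)/p$, or $\varphi(x)=\ln x$ if $p=0$. The *$p$-mean welfare* of a distribution $D$ is $W_D(u)=\varphi^{-1}(\mathbb E_D\,\varphi(u))$. On $[\alpha,1]$ we have $1\le\varphi'\le\alpha^{p-1}$. Hence, if $U,U'$ are jointly distributed utilities with $p$-means $W,W'$, then

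$$
\alpha^{1-p}\,|\mathbb E\varphi(U)-\mathbb E\varphi(U')|\le|W-W'|\le|\mathbb E\varphi(U)-\mathbb E\varphi(U')|\le\alpha^{p-1}\,\mathbb E|U-U'|. \tag{1}
$$

We also use the Taylor expansion, valid for $v\in[0,1]$,

$$
\varphi(1-\delta v)=-\sum_{j\ge1}c_j\delta^jv^j,\qquad c_j=\frac1{j!}\prod_{i=1}^{j-1}(i-p)>0. \tag{2}
$$

**Quota schemes.** We count the constraint on the panel's total size as one of the quotas.

**Definition 1.** A *scheme* is a family $\mathcal G$ of subsets of $Y$, called *groups*, with $Y\in\mathcal G$. A panel $C$ *meets* $\mathcal G$ in $P$ if $C(G)=P(G)$ for all $G\in\mathcal G$. The *error of $\mathcal G$ on $P$* and the *worst-case error of $\mathcal G$* are

$$
\varepsilon_P(\mathcal G)=\sup_{C\text{ meets }\mathcal G\text{ in }P}\ \sup_u\,|W_C(u)-W_P(u)|,\qquad \varepsilon(\mathcal G)=\sup_P\varepsilon_P(\mathcal G).
$$

When bounding $\varepsilon(\mathcal G)$ from below, we may ignore the condition on supports: replace $P$ by $(1-\eta)P+\eta C$ and let $\eta\to0$.

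**Intersections.** For $T\subseteq\mathcal F$, a *$T$-cell* is the set of types with prescribed values on $T$. Write $r_f=d_f-1$ and $r_T=\prod_{f\in T}r_f$. Given a nonempty, downward closed family $\Delta$ of feature sets, the *intersectional scheme* $\mathcal G_\Delta$ requires proportionality on all $T$-cells with $T\in\Delta$. By inclusion–exclusion, it suffices to list the cells that avoid one reference value of each feature, so we take $|\mathcal G_\Delta|=\sum_{T\in\Delta}r_T$.

The scheme $\mathcal R_m$ of *$m$-representation* corresponds to $\Delta=\{T:|T|\le m\}$. We denote its size by $N_m$.

**Example 2.** The European assembly analyzed in [1] has six features, with $2,4,12,3,2,2$ values. Here $N_1=20$ and $N_2=132$.

Two facts connect intersections to welfare. They are proved in Appendix A.1.

**Lemma 3.** *For every alternative $u$, the function $v=(1-u)/\delta$ is a convex combination of $\{0,1\}$-valued functions of at most one feature. Consequently, $v^j$ is a convex combination of $\{0,1\}$-valued functions of at most $j$ features.*

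**Lemma 4.** *Let $|T|=j\ge1$ and $\chi(y)=\prod_{f\in T}\sigma_f(y_f)$, where $\sigma_f:V_f\to\{-1,0,1\}$. For any distributions $C,P$, some alternative $u$ satisfies*

$$
|W_C(u)-W_P(u)|\ge\alpha^{1-p}c_j\Big(\frac{\delta}{2e}\Big)^j\,|\mathbb E_C\chi-\mathbb E_P\chi|.
$$

## 3 Quotas Fixed in Advance

We begin by observing that the known hard instances do not rule out much better schemes.

**Example 5.** The tight lower bounds of [1] use binary features and the alternative whose utility is the fraction of features equal to $1$. On this alternative, $\mathcal R_2$ has constant error despite using $\Theta(n^2)$ groups. By contrast, the $n+1$ groups "exactly $i$ features equal $1$" give error zero.

Such savings disappear when all alternatives must be handled at once. Our first result shows this with no loss in the number of groups.

**Theorem 6.** *Let $1\le m\le n$. Then $\varepsilon(\mathcal R_m)\le\sum_{j>m}c_j\delta^j$, whereas every scheme $\mathcal G$ with $N<N_m$ groups satisfies*

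$$
\varepsilon(\mathcal G)\ge2\alpha^{1-p}\sqrt{1-N/N_m}\ \min_{1\le j\le m}c_j(\delta/7)^j.
$$

The proof is in Appendix A.2. In Example 2, as $\delta\to0$, the $132$ groups of $\mathcal R_2$ give error $O(\delta^3)$, while every choice of $131$ groups gives error $\Omega(\delta^2)$.

For fixed $\delta$, Theorem 6 leaves room for a scheme whose error is many times smaller than that of any comparable intersectional scheme. Our main theorem excludes this, up to an arbitrarily small additive term.

**Theorem 7.** *For every $\gamma>0$ there is a constant $K=K(\gamma,p,\alpha)$ with the following property. For every set of features, of any number and any sizes, and every $N\ge 1$, there is an intersectional scheme $\mathcal G_\Delta$ with at most $KN$ groups such that*

$$
\varepsilon(\mathcal G_\Delta)\le\varepsilon(\mathcal G)+\gamma\qquad\text{for every scheme }\mathcal G\text{ with }|\mathcal G|\le N.
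$$

*If all features have the same number of values, then $\mathcal G_\Delta=\mathcal R_m$ for some $m$.*

The scheme is explicit. Each feature receives a *price*, and $\Delta$ contains the sets whose prices multiply to at most a constant times $N$. When there are few features, the price of $f$ is $r_f$, so the rule is to represent the smallest cross-tabulations first. When there are many features, the price also accounts for the other features that could take the place of $f$.

The proof, in Appendix A.3, turns any failure of $\mathcal G_\Delta$ into a failure of $\mathcal G$. First, we approximate the offending alternative by one that uses a bounded number of features and benefit levels. Second, we copy this small instance onto randomly chosen features, with randomly chosen labels for their values. Its panel and population differ only on sets outside $\Delta$, and these can be placed in so many ways that $N$ groups barely detect the difference. Third, we slightly perturb the copied panel and population so that all quotas of $\mathcal G$ hold exactly.

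Let $\varepsilon_m$ be the supremum of the difference between the $p$-means of two distributions on $[\alpha,1]$ with the same first $m$ moments. Theorems 8 and 9 of [1] evaluate $\varepsilon_1$ and $\varepsilon_2$.

**Corollary 8.** *Suppose that every feature has $d$ values.*

1. *If $m<n$ and $|\mathcal G|<N_{m+1}/K$, then $\varepsilon(\mathcal G)\ge\varepsilon(\mathcal R_m)-\gamma$.*
2. *Fix $m$, let $n\to\infty$, and let $d\ge 2$ vary arbitrarily. If $N_m\le N=o((nd)^{m+1})$, then*
$$\min_{|\mathcal G|\le N}\varepsilon(\mathcal G)\longrightarrow\varepsilon_m.$$

Thus a budget that suffices for $m$-representation buys essentially nothing more until it is within a constant factor of the cost of $(m+1)$-representation. We prove the corollary in Appendix A.4.

## 4 Quotas Tailored to the Population

Knowing the population can help. For instance, if it contains only $k$ types, one quota per type gives error zero. We show that this kind of concentration accounts for essentially all of the advantage when the number of features is fixed.

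**Definition 9.** Fix a population $P$. For $j\ge1$, let $\tau_j(k)$ be the maximum, over sets $T$ of $\min(j,n)$ features, of the population share outside the $k$ most populous $T$-cells. The scheme $\mathcal L_k$ consists of the $k$ most populous $T$-cells for every $T\subseteq\mathcal F$, or all $T$-cells if there are fewer than $k$. It has at most $2^nk$ groups.

**Theorem 10.** *For every population $P$ and every $k\ge1$,*

$$
\varepsilon_P(\mathcal L_k)\le\sum_{j\ge1}c_j\,\delta^j\,\tau_j(k).
$$

*Conversely, for every scheme $\mathcal G$ with at most $N$ groups and every $1\le j\le n$,*

$$
\varepsilon_P(\mathcal G)\ge\frac{\alpha^{1-p}}2\,c_j\Big(\frac\delta{2e}\Big)^j\tau_j(k_j),\qquad k_j=\big\lceil4000N\ln^j(8N)\big\rceil.
$$

*The lower bound is witnessed by a panel with $C(y)\le2P(y)$ for all $y$.*

We have $\tau_j(k_n)\le\tau_j(k_j)$ for $j\le n$, and $\tau_j=\tau_n$ for $j\ge n$. Comparing the two bounds term by term therefore gives the following.

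**Corollary 11.** *For every population $P$ and every scheme $\mathcal G$ with at most $N$ groups,*

$$
\varepsilon_P(\mathcal L_{k_n})\le A\,\varepsilon_P(\mathcal G),\qquad A=2\alpha^{p-1}(2e)^n\Big(n-1+\sum_{j\ge n}\frac{c_j}{c_n}\delta^{j-n}\Big).
$$

The factor $A$ does not depend on $N$, the population, or the numbers of feature values, and it stays bounded as $\delta\to0$. Nothing is assumed about correlations between features.

To prove the lower bound, we assign a random sign to each feature value and multiply the signs over $j$ features. We show that, on average, this product is far in $L_1$ from the span of the groups, under a measure that caps the weight of each cell. Duality then gives a panel that meets all quotas and is biased toward the product, and Lemma 4 converts the bias into a welfare error.

For sufficiently diverse populations, we can remove the multiplicative loss. Let $\varepsilon^{\mathrm{ind}}_{m,s}$ be the supremum of $\varepsilon_Q(\mathcal R_m)$ over all populations $Q$ with $s$ mutually independent features, of any sizes.

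**Theorem 12.** *For all $1\le m<s$ and $\gamma>0$ there is a constant $K=K(m,s,\gamma,p,\alpha)$ with the following property. Suppose that $P$ has a set $S$ of $s$ features in which every value has share at most $1/K$, and every intersection of $m+1$ features has share at most $1/(KN\ln^K(8N))$. Then every scheme with at most $N$ groups satisfies*

$$
\varepsilon_P(\mathcal G)\ge\varepsilon^{\mathrm{ind}}_{m,s}-\gamma.
$$

*In particular, if $S=\mathcal F$ and the features are independent, then $\varepsilon_P(\mathcal G)\ge\varepsilon_P(\mathcal R_m)-\gamma$. Moreover, $\varepsilon^{\mathrm{ind}}_{1,s}\to\varepsilon_1$ as $s\to\infty$.*

For the uniform population on $s$ features with $d$ values each, the $O(d^m)$ groups of $\mathcal R_m$ are thus as good as $d^{m+1}/\operatorname{polylog}d$ tailored groups. The case $m=1$ shows that the error $\varepsilon_1$ of [1] is not confined to specially constructed populations. Nearly the same error arises on every sufficiently diverse population, whichever groups receive quotas.

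Theorems 10 and 12 are proved in Appendices A.5 to A.7.

## 5 Discussion

We end with the scope of the results and their limitations.

**Other constraints and small panels.** Our lower bounds use only the dimension of the span of the constraints. They therefore apply to quotas on real-valued statistics, such as mean income, and to interval quotas that contain the population value. Nor do they require huge panels if quotas are approximate. By Hoeffding's inequality, $k$ independent draws from one of our panels have a positive probability of meeting every group quota within $\sqrt{\ln(8N)/(2k)}$ while changing welfare by $O(1/\sqrt k)$.

**What the results do not show.** The constant in Theorem 7 is $\exp(O(\gamma^{-4}))$, and those in Section 4 are also large. Only Theorem 6 distinguishes between schemes at the budgets in use today. We do not claim that the logarithms in Section 4 are necessary, and for general populations we determine the tailored optimum only up to the factors in Corollary 11. Finally, as in [1], the guarantees concern every panel that meets the quotas. A good lottery may do better on average.

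## A Technical Appendices

Throughout, $\mathcal H$ denotes the linear span of the indicators of the groups in $\mathcal G$. It contains the constants and has dimension at most $N$.

### A.1 Proofs for Section 2

*Proof of Lemma 3.* The function $v$ is additive, so $v=v_0+\sum_fw_fb_f(y_f)$, where $w_f\ge0$ and each $b_f$ has minimum $0$ and maximum $1$. Since $v\in[0,1]$ on all of $Y$, we have $v_0\ge0$ and $v_0+\sum_fw_f\le1$. Hence $v$ is a convex combination of $0$, $1$, and the functions $b_f=\int_0^1\mathbf 1[b_f>\theta]\,d\theta$. Expanding the power gives the claim about $v^j$. $\square$

*Proof of Lemma 4.* For $\xi\in\{-1,1\}^T$, define the alternative

$$
u_\xi(y)=\frac{1+\alpha}2+\frac\delta{2j}\sum_{f\in T}\xi_f\sigma_f(y_f).
$$

For uniformly random $\xi$ and every $y$,

$$
\mathbb E_\xi\Big[\varphi(u_\xi(y))\prod_{f\in T}\xi_f\Big]=b\,\chi(y),\qquad b=\mathbb E_\xi\Big[\varphi\Big(\frac{1+\alpha}2+\frac\delta{2j}\sum_{f\in T}\xi_f\Big)\prod_{f\in T}\xi_f\Big].
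$$

Indeed, both sides vanish if some $\sigma_f(y_f)=0$, and otherwise we substitute $\xi_f\sigma_f(y_f)$ for $\xi_f$.

The number $b$ is $2^{-j}$ times the $j$-th forward difference of $\varphi$ at $\alpha$ with step $\delta/j$. Thus, for some $x\in[\alpha,1]$,

$$
|b|=(\delta/2j)^j|\varphi^{(j)}(x)|=(\delta/2j)^j\,j!\,c_j\,x^{p-j}\ge c_j(\delta/2e)^j.
$$

Applying $\mathbb E_C-\mathbb E_P$ to the identity shows that some $\xi$ satisfies $|\mathbb E_C\varphi(u_\xi)-\mathbb E_P\varphi(u_\xi)|\ge|b|\,|\mathbb E_C\chi-\mathbb E_P\chi|$. Now apply (1). $\square$

### A.2 Proof of Theorem 6

In this subsection and the next, norms and densities are taken with respect to uniform distributions. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Let $\Pi_T$ be the projection onto the span of the products $\prod_{f\in T}g_f(y_f)$ in which every $g_f$ has mean zero. These spaces are mutually orthogonal and together span all functions on $Y$. Therefore the numbers $\rho_T=\operatorname{tr}(\Pi\,\Pi_T)\ge0$ satisfy

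$$
\sum_{T\subseteq\mathcal F}\rho_T=\dim\mathcal H\le N. \tag{3}
$$

**Lemma 13.** *Let $(g_f)_{f\in T}$ be independent random functions, where $g_f:V_f\to\mathbb R$ has mean zero and a law that is invariant under permutations of $V_f$. Then $\chi=\prod_{f\in T}g_f$ satisfies*

$$
\mathbb E\|\Pi\chi\|_2^2=\frac{\rho_T}{r_T}\prod_{f\in T}\mathbb E\|g_f\|_2^2.
$$

*Proof.* The operator $\mathbb E[g_f\otimes g_f]$ commutes with permutations, so it is a combination of the identity and the all-ones matrix. It annihilates constants and has trace $\mathbb E\|g_f\|_2^2$. It is therefore $\mathbb E\|g_f\|_2^2/r_f$ times the projection onto mean-zero functions. By independence, $\mathbb E[\chi\otimes\chi]=r_T^{-1}\big(\prod_f\mathbb E\|g_f\|_2^2\big)\Pi_T$. Multiply by $\Pi$ and take the trace. $\square$

*Proof of Theorem 6.* If $C$ meets $\mathcal R_m$, then Lemma 3 gives $\mathbb E_Cv^j=\mathbb E_Pv^j$ for $j\le m$. The upper bound follows from (1) and (2).

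For the lower bound, (3) gives a set $T$ of size $j\le m$ with $\rho_T/r_T\le N/N_m<1$. Since $\rho_\emptyset=r_\emptyset=1$, we have $j\ge1$. For $f\in T$, independently choose a uniformly random $\sigma_f:V_f\to\{-1,0,1\}$ that takes each of the values $\pm1$ exactly $\lfloor d_f/2\rfloor$ times. The norm of $\chi=\prod_f\sigma_f$ is deterministic, and $\|\chi\|_2^2\ge(2/3)^j$. By Lemma 13, there is an outcome for which $z=\chi-\Pi\chi$ satisfies

$$
\|z\|_2^2\ge(1-N/N_m)(2/3)^j.
$$

Because $z\perp\mathcal H$, its positive and negative parts have the same mean $b=\|z\|_1/2$. Let $C$ and $P$ have densities $z^+/b$ and $z^-/b$. They agree on every group, and

$$
\mathbb E_C\chi-\mathbb E_P\chi=\|z\|_2^2/b\ge2\|z\|_2.
$$

Lemma 4 and the inequality $2e\sqrt{3/2}<7$ complete the proof. $\square$

### A.3 Proof of Theorem 7

Set

$$
s=\lceil4\alpha^{2p-2}/\gamma^2\rceil,\qquad t=s+1,\qquad M=4s(8ts)^sN.
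$$

*Defining the scheme.* Partition the features into *classes* according to the number $t_f=\min(d_f,t)\in\{2,\dots,t\}$. There are at most $s$ classes. List each class as $h_1,h_2,\dots$ in nonincreasing order of size, and give each feature $f$ in that class the price

$$
\lambda_f=r_f+\sum_{i>s}r_{h_i}.
$$

Let $\Delta=\{T:\prod_{f\in T}\lambda_f\le M\}$. This family is downward closed because $\lambda_f\ge1$. If all features have the same size, all prices are equal, and $\mathcal G_\Delta$ is some $\mathcal R_m$.

Within a class, $\sum_fr_f/\lambda_f\le s+1$: the first $s$ features contribute at most $1$ each, and the others contribute at most $1$ together. Hence

$$
|\mathcal G_\Delta|=\sum_{T\in\Delta}r_T\le M\sum_{T\subseteq\mathcal F}\prod_{f\in T}\frac{r_f}{\lambda_f}=M\prod_f\Big(1+\frac{r_f}{\lambda_f}\Big)\le Me^{s(s+1)}.
$$

We may thus take $K=4s(8ts)^se^{s(s+1)}$.

Now fix a scheme $\mathcal G$ with at most $N$ groups, a panel $C$ that meets $\mathcal G_\Delta$ in $P$, and an alternative $u=1-\delta v$. We must show that $\varepsilon(\mathcal G)\ge|W_C(u)-W_P(u)|-\gamma$.

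*Simplifying the alternative.* We use Maurey's sampling argument [14]. Draw $s$ functions independently from the convex combination in Lemma 3, and let $v'$ be their average. For each $y$, the expectation of $|v'(y)-v(y)|$ is at most $1/(2\sqrt s)$. Fix an outcome with

$$
\mathbb E_P|v'-v|+\mathbb E_C|v'-v|\le1/\sqrt s.
$$

By (1), replacing $u$ with $u'=1-\delta v'$ changes the welfare gap by at most $\alpha^{p-1}/\sqrt s$.

The alternative $u'$ depends on a set $S$ of at most $s$ features, and each $f\in S$ has at most $t_f$ distinct benefits. Color the values of $f$ with colors from $[t_f]$ so that the color determines the benefit. Give any unused color the benefit of a used one. Then $u'$ induces an additive function $\bar u:X\to[\alpha,1]$ on $X=\prod_{f\in S}[t_f]$.

Let $\mu$ and $\nu$ be the distributions of the color vector under $P$ and $C$. They have the same marginal on every $T\subseteq S$ with $T\in\Delta$.

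*Copying the instance.* Suppose that $f$ is the $i$-th member of $S$ in the list $h_1,h_2,\dots$ of its class. Then $i\le s$ and $r_f\le r_{h_i}$. Let $B_f=\{h_i,h_{i+s},h_{i+2s},\dots\}$. The sets $B_f$ for $f\in S$ are pairwise disjoint. Because the list is sorted,

$$
\Lambda_f:=\sum_{h\in B_f}r_h\ \ge\ \frac1s\sum_{l\ge i}r_{h_l}\ \ge\ \frac{\lambda_f}s. \tag{4}
$$

Independently for each $f\in S$, choose a *host* $h(f)\in B_f$, picking $h$ with probability $r_h/\Lambda_f$. The host is in the same class as $f$, so it has at least $t_f$ values. Then choose a uniformly random coloring $\sigma_f:V_{h(f)}\to[t_f]$ whose color classes differ in size by at most one.

Define a population $P_\sigma$ as follows. Draw $x\sim\mu$, draw each $y_{h(f)}$ uniformly from $\sigma_f^{-1}(x_f)$, and draw all other features uniformly, with all these choices independent given $x$. Define $C_\sigma$ from $\nu$ in the same way, and let

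$$
u_\sigma(y)=\bar u\big((\sigma_f(y_{h(f)}))_{f\in S}\big).
$$

The laws of $u_\sigma$ under $P_\sigma$ and $C_\sigma$ are exactly the laws of $u'$ under $P$ and $C$.

*Bounding what the quotas detect.* For a color $c$, write the density of the uniform distribution on $\sigma_f^{-1}(c)$ as $1+g_{f,c}$. The function $g_{f,c}$ has mean zero, and

$$
\|g_{f,c}\|_2^2\le d_{h(f)}/|\sigma_f^{-1}(c)|\le2t.
$$

The density of $C_\sigma-P_\sigma$ is

$$
\psi=\sum_{x\in X}(\nu-\mu)(x)\prod_{f\in S}(1+g_{f,x_f})=\sum_{\substack{T\subseteq S\\T\notin\Delta}}\ \sum_{x\in X}(\nu-\mu)(x)\,\chi_{T,x},
$$

where $\chi_{T,x}=\prod_{f\in T}g_{f,x_f}$. The terms with $T\in\Delta$ vanish because the corresponding marginals of $\mu$ and $\nu$ agree.

Fix $T\notin\Delta$ and $x$. Apply Lemma 13 conditionally on the hosts, and then average over the hosts of $T$. Since the $B_f$ are disjoint, different choices give different sets $h(T)$. By (3) and (4),

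$$
\mathbb E\|\Pi\chi_{T,x}\|_2^2\le\sum_{h(T)}\frac{r_{h(T)}}{\prod_{f\in T}\Lambda_f}\cdot\frac{\rho_{h(T)}}{r_{h(T)}}\,(2t)^{|T|}\le\frac{N(2ts)^{|T|}}{\prod_{f\in T}\lambda_f}\le\frac{N(2ts)^s}M.
$$

There are at most $2^s$ sets $T$, and $\sum_x|(\nu-\mu)(x)|\le2$. Therefore

$$
\mathbb E\|\Pi\psi\|_2\le2^{s+1}\sqrt{N(2ts)^s/M}=1/\sqrt s.
$$

Fix hosts and colorings for which $g=\Pi\psi$ satisfies $\|g\|_2\le1/\sqrt s$.

*Meeting the quotas exactly.* The function $g$ has mean zero, because $\psi$ does and $\mathcal H$ contains the constants. So $g^+$ and $g^-$ have a common mean $b\le1/(2\sqrt s)$. Identifying distributions with their densities, set

$$
C'=\frac{C_\sigma+g^-}{1+b},\qquad P'=\frac{P_\sigma+g^+}{1+b}.
$$

Their difference $(\psi-g)/(1+b)$ is orthogonal to $\mathcal H$, so they agree on every group of $\mathcal G$. Each is within total variation distance $b$ of the distribution it replaces. By (1), the welfare gap for $u_\sigma$ changes by at most $2b\alpha^{p-1}\le\alpha^{p-1}/\sqrt s$.

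The total loss is at most $2\alpha^{p-1}/\sqrt s\le\gamma$. $\square$

### A.4 Proof of Corollary 8

Theorem 7, applied with $N=|\mathcal G|$, gives a scheme $\mathcal R_{m'}$ with $N_{m'}\le K|\mathcal G|<N_{m+1}$. Hence $m'\le m$, and

$$
\varepsilon(\mathcal G)\ge\varepsilon(\mathcal R_{m'})-\gamma\ge\varepsilon(\mathcal R_m)-\gamma.
$$

For the second part, note that $N_{m+1}=\Omega((nd)^{m+1})$. It therefore suffices to show that

$$
\varepsilon_m-\alpha^{p-1}/\sqrt n\le\varepsilon(\mathcal R_m)\le\varepsilon_m.
$$

As observed in [1], the upper bound holds because an $m$-representative panel matches the first $m$ moments of the utility. This also follows from Lemma 3.

For the lower bound, take two distributions on $[\alpha,1]$ with the same first $m$ moments, and turn each into a distribution on types as follows. Draw $x$, and let each feature independently take its first value with probability $(x-\alpha)/\delta$ and its second value otherwise. Given $x$, the probability of a cell on at most $m$ features is a polynomial in $x$ of degree at most $m$. The two resulting distributions therefore agree on $\mathcal R_m$.

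Give the first value of each feature benefit $1/n$, and all other values benefit $\alpha/n$. Then $\mathbb E|u-x|\le1/(2\sqrt n)$ under both distributions, and (1) gives the claim. $\square$

### A.5 Correlation with low-rank matrices

The next lemma is a form of the reweighting argument of Cohen et al. [12]. We include a proof of the version we need.

**Lemma 14.** *Let $\mathcal U$ be a space of dimension at most $N$ of functions on a finite set $\Omega$ with the uniform measure, and let $\eta\in(0,1)$. There is a function $w:\Omega\to[0,1]$ with $\Pr[w<1]\le\eta$ such that $\|wh\|_\infty\le(N/\eta)\|wh\|_1$ for all $h\in\mathcal U$.*

*Proof.* Choose $z:\Omega\to\mathbb R^N$ such that $\mathcal U=\{c^\top z:c\in\mathbb R^N\}$. Fix $\zeta>0$, and set

$$
\Sigma_w=\zeta I+\mathbb E[w^2zz^\top],\qquad\ell_w=w^2\,z^\top\Sigma_w^{-1}z.
$$

The set of $w\in[0,1]^\Omega$ with $\ell_w\le N/\eta$ everywhere is compact and contains $0$. Choose a member that maximizes $\mathbb Ew$. Raising $w$ at one point increases $\Sigma_w$ in the semidefinite order, so it cannot increase $\ell_w$ at any other point. Maximality therefore forces $\ell_w=N/\eta$ wherever $w<1$. Since $\mathbb E\ell_w=\operatorname{tr}(I-\zeta\Sigma_w^{-1})\le N$, we get $\Pr[w<1]\le\eta$.

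For $h=c^\top z$, the Cauchy–Schwarz inequality gives

$$
\|wh\|_\infty^2\le(N/\eta)\big(\|wh\|_2^2+\zeta|c|^2\big).
$$

Let $\zeta\to0$ along a sequence for which $w$ converges. The limit still satisfies $\Pr[w<1]\le\eta$, and

$$
\|wh\|_\infty^2\le(N/\eta)\|wh\|_2^2\le(N/\eta)\|wh\|_\infty\|wh\|_1.\qquad\square
$$

We use the hypercontractive inequality [15, Theorem 9.21]: if $g$ is a polynomial of degree at most $D$ in independent uniform signs and $q\ge2$, then $\|g\|_q\le(q-1)^{D/2}\|g\|_2$.

**Lemma 15.** *Let $\sigma$ be a uniformly random sign vector, and let $y\sim Q$ be independent of it. Suppose that each function $\psi_y=\psi(\cdot,y)$ has degree at most $D$ in $\sigma$, and that*

$$
\mathbb E_{y'\sim Q}\,\big|\mathbb E_\sigma[\psi_y\psi_{y'}]\big|\le\beta\qquad\text{for every }y.
$$

*Let $L(\sigma,y)$ be a matrix of rank at most $N$, and let $0<\eta\le1/8$. Then there is a weight $\omega(\sigma,y)\in[0,1]$ with $\mathbb E\omega\ge1-2\eta$ and*

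$$
|\mathbb E[\omega\psi L]|\le e\sqrt{\frac{N\beta\ln^D(N/\eta)}\eta}\ \mathbb E|L|.
$$

*Proof.* Norms and inner products in this proof are over $\sigma$. Apply Lemma 14 to the span $\mathcal U$ of the functions $L(\cdot,y)$, and let $q=\ln(N/\eta)>2$. For $h\in w\mathcal U$, let $h^{\le D}$ be its Fourier part of degree at most $D$. Then

$$
\|h\|_{q/(q-1)}\le\|h\|_1^{1-1/q}\|h\|_\infty^{1/q}\le e\|h\|_1.
$$

By Hölder's inequality and hypercontractivity, $\|h^{\le D}\|_2^2=\langle h,h^{\le D}\rangle\le e\|h\|_1\,q^{D/2}\|h^{\le D}\|_2$. Thus

$$
\|h^{\le D}\|_2\le e\,q^{D/2}\|h\|_1. \tag{5}
$$

Let $\Gamma$ be the orthogonal projection onto $\{h^{\le D}:h\in w\mathcal U\}$, a space of dimension at most $N$. By the Schur test, the symmetric kernel $\langle\psi_y,\psi_{y'}\rangle$ has operator norm at most $\beta$ on $L_2(Q)$. Equivalently, $\mathbb E_y\langle g,\psi_y\rangle^2\le\beta\|g\|_2^2$ for every $g$. Summing over an orthonormal basis of the range of $\Gamma$ gives $\mathbb E_y\|\Gamma\psi_y\|_2^2\le N\beta$.

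By Markov's inequality, the set $J=\{y:\|\Gamma\psi_y\|_2^2\le N\beta/\eta\}$ has $Q(J)\ge1-\eta$. Put $\omega(\sigma,y)=w(\sigma)\mathbf 1[y\in J]$, so that $\mathbb E\omega\ge1-2\eta$. For $y\in J$ and $h=wL(\cdot,y)$, inequality (5) gives

$$
|\langle\psi_y,h\rangle|=|\langle\Gamma\psi_y,h^{\le D}\rangle|\le\sqrt{N\beta/\eta}\ e\,q^{D/2}\,\|L(\cdot,y)\|_1.
$$

Averaging over $y$ proves the lemma. $\square$

### A.6 Proof of Theorem 10

*Upper bound.* Let $C$ meet $\mathcal L_k$, and let $|T|=\min(j,n)$. The panel and the population agree on the $k$ most populous $T$-cells, and each puts mass at most $\tau_j(k)$ elsewhere. Their means for any $\{0,1\}$-valued function of the features in $T$ thus differ by at most $\tau_j(k)$. By Lemma 3, $|\mathbb E_Cv^j-\mathbb E_Pv^j|\le\tau_j(k)$. The bound follows from (1) and (2).

*Lower bound.* Write $k=k_j$, assume that $\tau_j(k)>0$, and let $T$ attain this value. Let $\theta>0$ be the share of the $k$-th most populous $T$-cell. Scale $P$ down within each $T$-cell of larger share, until that cell has mass $\theta$. The resulting measure is $ZQ$, where $Q$ is a probability distribution and $Z=k\theta+\tau_j(k)$. We have $ZQ\le P$, and every $T$-cell has $Q$-mass at most $\theta/Z\le1/k$.

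Choose independent uniform signs $\sigma_f(v)$ for $f\in T$ and $v\in V_f$, and let $\chi(\sigma,y)=\prod_{f\in T}\sigma_f(y_f)$. This function has degree $j$ in $\sigma$. Moreover, $\mathbb E_\sigma[\chi(\sigma,y)\chi(\sigma,y')]$ is $1$ if $y$ and $y'$ lie in the same $T$-cell, and $0$ otherwise.

For each $\sigma$, let $L(\sigma,\cdot)$ be a closest element of $\mathcal H$ to $\chi(\sigma,\cdot)$ in $L_1(Q)$. Then $L$ has rank at most $N$. Comparison with the zero function shows that $\mathbb E|L|\le2$. Apply Lemma 15 with $D=j$, $\beta=1/k$, and $\eta=1/8$ to get

$$
\mathbb E|\chi-L|\ge\mathbb E[\omega\chi(\chi-L)]\ge\frac34-2e\sqrt{\frac8{4000}}\ge\frac12.
$$

Fix a $\sigma$ for which $\chi=\chi(\sigma,\cdot)$ is at distance at least $1/2$ from $\mathcal H$. By duality between $L_1$ and $L_\infty$, there is a function $z:Y\to[-1,1]$ with

$$
\mathbb E_Q[zg]=0\quad\text{for all }g\in\mathcal H,\qquad\mathbb E_Q[z\chi]\ge1/2.
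$$

Set $C(y)=P(y)+z(y)\,ZQ(y)$. Then $0\le C\le2P$, and $C$ agrees with $P$ on every group, including $Y$. So $C$ is a panel that meets $\mathcal G$. Finally,

$$
\mathbb E_C\chi-\mathbb E_P\chi\ge Z/2\ge\tau_j(k)/2,
$$

and Lemma 4 gives the bound. $\square$

### A.7 Proof of Theorem 12

We may assume that $\varepsilon^{\mathrm{ind}}_{m,s}>\gamma$.

*Fixing a template.* Choose a product distribution $\pi=\prod_f\pi_f$ on a finite set $X=\prod_{f\in S}X_f$, an $m$-representative panel $\nu$ in $\pi$, and an alternative $\bar u$ on $X$, with welfare gap greater than $\varepsilon^{\mathrm{ind}}_{m,s}-\gamma/2$. This choice does not depend on $P$ or $N$.

We may assume that all probabilities $\pi_f(x_f)$ are positive multiples of $2^{-b}$ for some integer $b$. To arrange this, resample each coordinate independently with a small probability, using a replacement distribution that makes the new marginal positive and dyadic. Doing this to both $\pi$ and $\nu$ preserves the independence of $\pi$ and the $m$-representativeness of $\nu$, and it changes the gap by arbitrarily little.

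Rescale $\varphi$ or $-\varphi$ affinely so that it maps $[\alpha,1]$ onto $[0,1]$, and compose it with $\bar u$ to obtain $\Phi:X\to[0,1]$. Choose the sign so that $\mathbb E_\nu\Phi<\mathbb E_\pi\Phi$. Welfare is a continuous monotone function of the mean of $\Phi$. We can therefore fix $\kappa\in(0,1)$ so small that the welfare gap is at least $\varepsilon^{\mathrm{ind}}_{m,s}-\gamma$ whenever the population mean $A$ and the panel mean $B$ of $\Phi$ satisfy

$$
A\ge\mathbb E_\pi\Phi-\kappa,\qquad B\le\frac{\mathbb E_\nu\Phi+2\kappa}{1-\kappa}. \tag{6}
$$

Let $\psi=\nu/\pi-1\ge-1$ and $H=\max(1,\|\psi\|_\infty)$. Under $\pi$, the conditional mean of $\psi$ given any set of at most $m$ coordinates is zero.

*Coloring the population.* Give each value of each $f\in S$ an independent color with distribution $\pi_f$, using $b$ uniform signs per value. Let $\sigma$ collect these signs. Write $\bar u(\sigma,y)$, $\Phi(\sigma,y)$, and $\psi(\sigma,y)$ for the corresponding functions of the color vector of $y$. For each $\sigma$, the function $\bar u(\sigma,\cdot)$ is an alternative. For each $y$, the color vector has distribution $\pi$, and $\psi(\cdot,y)$ has degree at most $bs$.

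Suppose that $y$ and $y'$ agree on at most $m$ features of $S$. Given the colors of their common values, $\psi(\sigma,y)$ and $\psi(\sigma,y')$ are independent with mean zero. Hence the hypothesis of Lemma 15 holds for $Q=P$ with

$$
\beta=\frac{H^2\binom s{m+1}}{KN\ln^K(8N)}.
$$

*Finding a panel.* Let $A_\sigma=\mathbb E_P\Phi(\sigma,\cdot)$, and let $B_\sigma\ge0$ be the minimum of $\mathbb E_C\Phi(\sigma,\cdot)$ over panels $C$ that meet $\mathcal G$ in $P$. By linear programming duality, there is a function $L(\sigma,\cdot)\in\mathcal H$ with

$$
L(\sigma,\cdot)\le\Phi(\sigma,\cdot)\ \text{ on the support of }P,\qquad\mathbb E_PL(\sigma,\cdot)=B_\sigma.
$$

On that support, $L$ is at most $1$, and it has nonnegative mean. Thus $\mathbb E|L|\le2$.

Apply Lemma 15 with $D=bs$ and $\eta=\min(1/8,\kappa/(2H))$. If $K$ is large enough, independently of $N$ and $P$, then $|\mathbb E[\omega\psi L]|\le\kappa$. Since $1+\omega\psi\ge0$, we have $\mathbb E[(1+\omega\psi)(\Phi-L)]\ge0$. Rearranging,

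$$
\mathbb E_\sigma B_\sigma=\mathbb EL\le\mathbb E[(1+\psi)\Phi]+H\,\mathbb E[1-\omega]+\kappa\le\mathbb E_\nu\Phi+2\kappa.
$$

The variable $A_\sigma$ has mean $\mathbb E_\pi\Phi$. Its variance is at most the probability that two independent types drawn from $P$ share a value in $S$, which is at most $s/K$. For $K\ge s/\kappa^3$, Chebyshev's inequality shows that $A_\sigma\ge\mathbb E_\pi\Phi-\kappa$ with probability at least $1-\kappa$. Because $B_\sigma\ge0$, some $\sigma$ in this event also satisfies the second inequality in (6). This proves the lower bound.

*The limit for $m=1$.* Among distributions on $[\alpha,1]$ with mean $\alpha+\delta\theta$, concavity of $\varphi$ shows that the point mass has the largest $p$-mean and the distribution on $\{\alpha,1\}$ has the smallest. So $\varepsilon_1$ is the largest difference between these two $p$-means over $\theta\in[0,1]$.

For a maximizing $\theta$, consider a population with $s$ independent Bernoulli$(\theta)$ features and the alternative $u(y)=\alpha+(\delta/s)\sum_fy_f$. The panel in which all features equal a single Bernoulli$(\theta)$ variable is $1$-representative and attains the smaller $p$-mean. As $s\to\infty$, the population's welfare tends to the larger one, $\alpha+\delta\theta$. Since $\varepsilon^{\mathrm{ind}}_{1,s}\le\varepsilon_1$ by Lemma 3, it follows that $\varepsilon^{\mathrm{ind}}_{1,s}\to\varepsilon_1$. $\square$
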